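# Learning Policies for Submodular Prediction at Every List Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings, news feeds and libraries of candidate trajectories are usually consumed only in part, and the predictor is not told where its list will be cut. For monotone submodular rewards, Ross et al. (2013) showed that independent draws from one learned distribution earn $1-1/e$ of the optimum at a length fixed in advance. Existing reductions that give this guarantee at *every* length up to $K$ use $K$ learners. We show that $\Theta(\log K)$ distributions are necessary and sufficient. With $r=o(\log K)$ distributions the optimal ratio is $(1+o(1))\ln\Lambda/\Lambda$, where $\Lambda=(\ln K)/r$. With $\lceil\log_{3/2}(K+1)\rceil$ distributions the ratio $1-1/e$ is attained with no loss at all, and improving it by a constant takes $\Omega(K)$. We learn such a predictor in the agnostic contextual setting by a reduction to no-regret cost-sensitive classification.

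## 1 Introduction

A reader scrolls through recommendations until losing patience, and a robot tries candidate grasps until its planning time runs out. In such applications every prefix of the predicted list may be the one that counts. When the reward is monotone submodular and known, the greedy algorithm handles this automatically: its first $m$ items earn at least $1-e^{-m/k}$ of the best list of length $k$, for all $m$ and $k$ (Nemhauser et al., 1978). Reductions that train one learner per position inherit this property.

Ross et al. (2013) showed that one learner can serve all positions. Their Submodular Contextual Policy (SCP) algorithm samples the whole list from a stationary distribution. Its loss, however, is tuned to one pair $(m,k)$, and so is its guarantee. This leaves a question between the two extremes: *how many stationary distributions are needed to match greedy at every length up to $K$?*

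It is natural to try one distribution on each of a sequence of geometrically growing blocks. One then expects to pay for the rounding, since the reward may sag inside a block and the greedy bound has no slack to absorb this. We show that there is **no** such cost. Blocks that grow by a factor $3/2$ achieve exactly the bound $1-e^{-m/k}$, simultaneously for all $m\le k\le K$. We prove that logarithmically many distributions are necessary, and we determine the asymptotic ratio when there are far fewer. We then show how to learn the blocks with any no-regret learner. If only the rewards of the displayed prefixes are observed, the number of training examples grows just polylogarithmically with $K$.

## 2 Related Work

Reductions from list prediction to online learning follow two main approaches.

The first imitates greedy with one learner per position (Radlinski et al., 2008; Streeter & Golovin, 2008; Dey et al., 2012; Niazadeh et al., 2023). It is good at every length, but it maintains $K$ predictors and adds up their regrets. To our knowledge, no earlier method attains $1-1/e$ at all lengths with a sublinear number of sampling distributions.

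The second draws all positions from one distribution. It includes SCP and the bandit algorithms of Pasteris et al. (2024) and Nikolaou & Terzi (2026). All of these take the target length as input.

Offline, orderings with good prefixes are studied as incremental maximization (Bernstein et al., 2022). For submodular set functions, Bienkowski et al. (2026) obtain the ratio $1/1.373$, given optimal sets of every size. Their algorithm works in phases, each aimed at one optimal set, and our existence proof shares that pattern. Their ordering specifies each position separately. By our Theorem 2, independent sampling needs $\Omega(K)$ distributions to reach their ratio.

We use several known tools. The discounted benefits come from Ross et al. (2013). Spreading effort over geometric scales is familiar from restart strategies (Luby et al., 1993). We play two no-regret learners against each other as in Freund & Schapire (1999), and we adapt the multi-objective continuous greedy method of Chekuri et al. (2010) and the EXP4 analysis of Auer et al. (2002). The main new ingredient is Lemma 3, which shows that within a block a single target curve dominates the greedy bounds for all benchmark lengths.

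## 3 Background

Let $\mathcal S$ be a finite set of items and let $\oplus$ denote concatenation. Lists may repeat items. Each state $x$ has a reward $f_x$ on lists, with values in $[0,1]$ and $f_x(\emptyset)=0$. Write $b(s|L,x)=f_x(L\oplus s)-f_x(L)$. We assume:

1. **Monotonicity:** $f_x(L\oplus L')\ge\max\{f_x(L),f_x(L')\}$.
2. **Submodularity:** $b(s|L,x)\ge b(s|L\oplus L',x)$.

The reward may depend on the order of the list. If it depends only on which items appear, we call it a *set reward*.

### 3.1 Learning Problem

States are drawn independently from an unknown distribution $D$. A predictor produces a random list of length $K$, and $F_m$ denotes the expected reward of its first $m$ entries.

**Context-Free.** The predictor sees nothing about $x$. The benchmark at length $k$ is $\mathrm{OPT}_k=\max_{|L|=k}\mathbb E_{x\sim D}f_x(L)$.

**Contextual.** The predictor sees features of $x$, and a policy $\pi\in\Pi$ maps them to an item $\pi(x)$. Now $\mathrm{OPT}_k$ is the value of the best list of $k$ policies from $\Pi$. The context-free case is that of constant policies.

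In both cases $O_k$ is an optimal list of length $k$, and $U(O_k)$ is the uniform distribution on its $k$ entries. Put $\gamma_k=e^{-1/k}$ and $g_m(\gamma)=1+\gamma+\dots+\gamma^{m-1}$. The bounds we must match are the *greedy curves*
$$G_k(m)=(1-e^{-m/k})\,\mathrm{OPT}_k=(1-\gamma_k)\,\mathrm{OPT}_k\;g_m(\gamma_k),\qquad 1\le k\le K .$$

## 4 Context-free List Optimization at Every Length

Fix an integer $\theta\ge1$; the main case is $\theta=1$. We divide the positions into blocks. When $a$ positions have been covered, the next block has length
$$\ell=\min\{\lfloor a/(2\theta)\rfloor+1,\;K-a\}.$$
Every untruncated block multiplies $a+1$ by at least $1+1/(2\theta)$, so the number of blocks is at most
$$r_\theta=\left\lceil \frac{\ln(K+1)}{\ln(1+1/(2\theta))}\right\rceil .$$
For $\theta=1$ the blocks end at $1,2,4,7,11,17,\dots$, and a list of length 1000 has 16 of them.

Suppose a block starts after position $a\ge1$, and $v$ bounds the relevant greedy curves at $a$. Each greedy curve is a multiple of $m\mapsto g_m(z)$ for some $z$. We take as candidate targets the curves of this form that pass through $(a,v)$. For $z\in[0,1]$ define
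$$(\gamma(z),\sigma(z))=\begin{cases}(z,\;vz^a/g_a(z))&a\ge1,\\ (0,\;z)&a=0,\end{cases}
\qquad \tau_j(z)=v+\sigma(z)\,g_j(\gamma(z)).$$
Here $\tau_j(z)$ is the target at position $a+j$. For $a\ge1$ it equals $v\,g_{a+j}(z)/g_a(z)$. The first block has $v=0$ and $\ell=1$, so its target is just $z$.

Call $z$ **feasible** if some $k\le K$, its *witness*, satisfies
$$\gamma_k\ge\gamma(z)\qquad\text{and}\qquad(1-\gamma_k)(\mathrm{OPT}_k-v)\ge\sigma(z).$$
Note that $z=1$ is never feasible. Two facts drive the method. A feasible target is met throughout the block by one stationary distribution (Lemma 2). An infeasible target lies above all relevant greedy curves throughout the block (Lemma 3). At the boundary both conclusions hold. Algorithm 1 locates the boundary by bisection, without knowing any $\mathrm{OPT}_k$.

> **Algorithm 1: Blockwise SCP**
>
> **Input:** $K$, $\theta$, tolerance $\eta$. Set $a=v=\kappa=0$.
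>
> For each block, of length $\ell$:
> 1. Set $u=\max\{v-\kappa,0\}$, $z^-=0$, $z^+=1$. Fill the block from an arbitrary distribution.
> 2. Repeat $\lceil\log_2(K^2/\eta)\rceil$ times: let $z=(z^-+z^+)/2$ and call Train$(\gamma(z),\sigma(z),u)$. If it returns a block, adopt that block and set $z^-=z$. Otherwise set $z^+=z$.
> 3. Freeze the block. Set $v\leftarrow\tau_\ell(z^+)$, $\kappa\leftarrow\kappa+2\eta$, $a\leftarrow a+\ell$.

The subroutine runs SCP on one block. It must meet $\ell$ targets at once, so it mixes the SCP weights for the different lengths and shifts the mixture toward those that lag behind.

> **Algorithm 2: Train$(\gamma,\sigma,u)$**
>
> If $u+\sigma g_\ell(\gamma)>1$, fail. Otherwise start a fresh online learner and let $\lambda_1$ be uniform on $\{1,\dots,\ell\}$.
>
> For $t=1,\dots,T$:
> 1. Draw $x_t\sim D$. Build $L_t$ by sampling the frozen blocks and then drawing $\ell$ times from the learner's distribution $p_t$. Let $L_{t,m}$ be its first $m$ entries.
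> 2. Set $w_{ti}=\sum_{j\ge i}\lambda_t(j)\gamma^{j-i}\in[0,1]$. Update the learner with the rewards $r_t(s)=\sum_{i=1}^{\ell}w_{ti}\,b(s|L_{t,a+i-1},x_t)$.
> 3. Set $d_t(j)=f_{x_t}(L_{t,a+j})-u-\sigma g_j(\gamma)$ and $\lambda_{t+1}(j)\propto\lambda_t(j)\exp\big(-d_t(j)\sqrt{(\ln\ell)/T}\big)$.
>
> If $\min_j\frac1T\sum_t d_t(j)<-\eta/2$, fail. Otherwise return the block that picks $t$ uniformly and draws $\ell$ times from $p_t$.

The returned block is the same kind of mixture over iterates that Ross et al. analyze.

### 4.1 Theoretical Guarantees

We first describe what stationary blocks can achieve. The guarantee for Algorithm 1 is stated in Section 5, where it covers both settings. Proofs are in the appendix.

**Theorem 1.** *For every instance there is one distribution per block such that drawing each position independently from the distribution of its block gives*
$$F_m\ge(1-e^{-m/k})\,\mathrm{OPT}_k\qquad\text{for all }m,k\le K\text{ with }m\le\theta k .$$

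For the converse, call a context-free predictor an *$r$-sampler* if it draws its entries independently and uses at most $r$ different distributions. Positions may be assigned to distributions in any way. Define
$$\rho(K,r)=\inf_{\text{instances}}\ \sup_{r\text{-samplers}}\ \min_{k\le K}\frac{F_k}{\mathrm{OPT}_k},$$
where the infimum is over instances with $\mathrm{OPT}_1>0$.

**Theorem 2.** *Let $\Lambda=(\ln K)/r$.*

*(a) If $r\ge\log_{3/2}(K+1)$, then $1-1/e\le\rho(K,r)\le1-1/e+r/(2K)$.*

*(b) If $r\le(\ln K)/10$, then $\rho(K,r)<0.62<1-1/e$.*

*(c) As $\Lambda\to\infty$, $\rho(K,r)=(1+o(1))\ln\Lambda/\Lambda$.*

*The upper bounds in (b) and (c) also hold for arbitrarily correlated entries with at most $r$ distinct marginal distributions.*

In particular, the best possible ratio for one distribution is $(1+o(1))\ln\ln K/\ln K$. The ratio reaches $1-1/e$ somewhere between $0.1\ln K$ and about $2.47\ln K$ distributions. It then stays at $1-1/e+o(1)$ for as long as $r=o(K)$.

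The last sentence of the theorem covers mixtures over iterates, because positions served by the same learner have the same marginal. So no choice of losses lets $o(\log K)$ learners over items, each serving a fixed set of positions, converge to a constant ratio at every length.

## 5 Contextual List Optimization with Blockwise Stationary Policies

As in Ross et al. (2013), the learner may use a larger class $\tilde\Pi\supseteq\Pi$ whose policies $\pi(x,L)$ also see the current list. The benchmark remains $\Pi$, and nothing is assumed about how well either class fits the rewards.

Now $p_t$ is a distribution over $\tilde\Pi$, and a policy is drawn for each position. Position $a+i$ yields a cost-sensitive example with weight $w_{ti}$, in which the cost of an item is the amount by which its benefit falls short of the largest benefit. Let $b_{ti}$ be the benefit of the item actually placed there. The learner's regret on these examples is
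$$R=\max_{\pi\in\tilde\Pi}\sum_{t=1}^T r_t(\pi)-\sum_{t=1}^T\sum_{i=1}^\ell w_{ti}b_{ti},
\qquad r_t(\pi)=\sum_{i=1}^\ell w_{ti}\,b\big(\pi(x_t,L_{t,a+i-1})\,\big|\,L_{t,a+i-1},x_t\big).$$

### 5.1 Theoretical Guarantees

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, $\eta=\epsilon/(2r_\theta)$, $n=r_\theta\lceil\log_2(K^2/\eta)\rceil$ and $\delta'=\delta/(3n)$. Suppose that in each call to Train the learner has $R\le\bar R$ with probability at least $1-\delta'$, and that*
$$\frac{\bar R}{T}+6\sqrt{\frac{\ln(K/\delta')}{T}}\le\frac\eta2 .$$
*Then Algorithm 1 uses at most $nT$ states and, with probability at least $1-\delta$, returns at most $r_\theta$ blocks with*
$$F_m\ge(1-e^{-m/k})\,\mathrm{OPT}_k-\epsilon\qquad\text{for all }m,k\le K\text{ with }m\le\theta k .$$

The number of blocks does not depend on $\epsilon$. One learner runs at a time, and one run is kept per block.

**Corollary 1.** *With $\theta=\lceil\ln(1/\epsilon)\rceil$, the same event gives $F_m\ge(1-e^{-m/k})\mathrm{OPT}_k-2\epsilon$ for all $m,k\le K$, using $O(\theta\log(K+1))$ blocks.*

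For finite classes we obtain explicit rates. Below, $\tilde O$ hides factors polylogarithmic in $K$, $1/\epsilon$ and $1/\delta$.

**Corollary 2.** *For $\theta=1$, the conclusion of Theorem 3 can be reached with*

*(a) $\tilde O(K\ln(2|\tilde\Pi|)/\epsilon^2)$ states, if the benefits of all items are observed;*

*(b) $\tilde O(|\mathcal S|\ln(|\Pi|+|\mathcal S|)/\epsilon^2)$ states, if only the rewards of the prefixes of $L_t$ are observed.*

Part (b) includes the ranked bandit model of Radlinski et al. (2008), where one observes the position of the first click. Adding up the regret bounds of $K$ separate bandit learners would leave a factor polynomial in $K$.

For set rewards the mixture over iterates can be removed. The lower bound in Theorem 2(a) is then attained efficiently, up to $\epsilon$, by an $r$-sampler.

**Theorem 4.** *Suppose the rewards are set rewards, $\Pi$ is finite, and $f_x$ can be evaluated on sampled states. Then the conclusion of Theorem 3 can be reached in time polynomial in $|\Pi|$, $K$, $\theta$, $1/\epsilon$ and $\ln(1/\delta)$ by a predictor that draws all positions independently, from one distribution per block.*

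Our learning results assume independent states, as do those of Ross et al. We leave open whether $O(\log K)$ blocks can be learned efficiently, with the exact ratio, against an adversary. We also leave open the sharp constant between Theorem 2(a) and (b).

## A Proofs of Theoretical Results

### A.1 Preliminaries

The first lemma is standard.

**Lemma 1.** *For every state $x$ and lists $L,O$ of items with $|O|=k$,*
$$\mathbb E_{s\sim U(O)}\,b(s|L,x)\ \ge\ \frac{\max\{f_x(O)-f_x(L),0\}}{k}\ \ge\ (1-\gamma_k)\big(f_x(O)-f_x(L)\big).$$

*Proof.* Monotonicity and submodularity give $f_x(O)\le f_x(L\oplus O)\le f_x(L)+\sum_{s\in O}b(s|L,x)$. Benefits are nonnegative, and $0\le1-\gamma_k\le1/k$. ∎

The next two lemmas concern a block that starts after position $a$. We abbreviate $\gamma=\gamma(z)$ and $\sigma=\sigma(z)$.

**Lemma 2.** *Let $z$ be feasible with witness $k$, and let $u\le\min\{v,F_a\}$. Then*
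$$(1-\gamma_k)(\mathrm{OPT}_k-u-y)\ge\sigma-(1-\gamma)y\qquad\text{for all }y\ge0. \tag{1}$$
*Filling the block with independent draws from $U(O_k)$ gives $F_{a+j}\ge u+\sigma g_j(\gamma)$ for all $j\le\ell$.*

*Proof.* Inequality (1) follows from $(1-\gamma_k)(\mathrm{OPT}_k-u)\ge\sigma$ and $1-\gamma_k\le1-\gamma$. Put $y_j=F_{a+j}-u$, which is nonnegative. Taking expectations in Lemma 1 and applying (1) gives $y_j\ge\sigma+\gamma y_{j-1}$. Hence $y_j\ge\sigma g_j(\gamma)$. ∎

**Lemma 3.** *Let $z$ be infeasible and $1\le j\le\ell$. If $k\le K$ satisfies $\theta k\ge a$ and $G_k(a)\le v$, then $G_k(a+j)\le\tau_j(z)$.*

*Proof.* If $a=0$, then $j=1$ and infeasibility says $G_k(1)<z=\tau_1(z)$. So let $a\ge1$, and write $m=a+j$ and $\beta=\gamma_k$.

Suppose first that $\beta\le\gamma$. The ratio
$$\frac{g_m(y)}{g_a(y)}=1+\frac{g_j(y)}{y^{-1}+\dots+y^{-a}}$$
is nondecreasing in $y>0$. Therefore
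$$G_k(m)=G_k(a)\frac{g_m(\beta)}{g_a(\beta)}\le v\,\frac{g_m(\gamma)}{g_a(\gamma)}=\tau_j(z).$$

Now suppose $\beta>\gamma$. Since $k$ is not a witness, and $\sigma+(1-\gamma)v=v/g_a(\gamma)$,
$$(1-\beta)\mathrm{OPT}_k<\sigma+(1-\beta)v=\frac{v}{g_a(\gamma)}\big(1-(\beta-\gamma)g_a(\gamma)\big).$$
Multiplying the left side by $g_m(\beta)$ gives $G_k(m)$. So it suffices to prove
$$\frac{g_m(\beta)-g_m(\gamma)}{\beta-\gamma}\le g_a(\gamma)\,g_m(\beta). \tag{2}$$
The left side of (2) equals $\sum_{i=0}^{m-2}\gamma^i g_{m-1-i}(\beta)$. Also $g_m(\beta)-g_{m-1-i}(\beta)=\beta^{m-1-i}g_{i+1}(\beta)$. Subtracting the terms with $i<a$ from both sides turns (2) into
$$\sum_{i=a}^{m-2}\gamma^i g_{m-1-i}(\beta)\ \le\ \sum_{i=0}^{a-1}\gamma^i\beta^{m-1-i}g_{i+1}(\beta). \tag{3}$$
The left side of (3) is at most $\gamma^a\sum_{h=1}^{j-1}g_h(\beta)$. Since $\beta>\gamma$, the right side is at least $\gamma^a\beta^{j-1}\sum_{h=1}^{a}g_h(\beta)$.

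The choice of block length gives $j-1\le a/(2\theta)\le\min\{a,k\}/2$. Hence $\beta^{j-1}\ge e^{-1/2}>1/2$. Because $g_h(\beta)$ increases with $h$, we also have $\sum_{h=1}^{a}g_h(\beta)\ge2\sum_{h=1}^{j-1}g_h(\beta)$. Together these prove (3). ∎

### A.2 Proofs of Main Results

Except for Theorem 2, we work in the contextual setting, which contains the context-free one.

**Proof of Theorem 1.** We use induction on the blocks. Assume the claim up to position $a$, and take $u=v=F_a$. By continuity of $\gamma(\cdot)$ and $\sigma(\cdot)$, the feasible values form a compact subset of $[0,1)$. Let $z^*$ be its maximum, or $0$ if it is empty.

Every $z>z^*$ is infeasible. Apply Lemma 3 and let $z\downarrow z^*$. This gives $G_k(a+j)\le\tau_j(z^*)$ whenever $\theta k\ge a+j$.

If $z^*$ is feasible, Lemma 2 supplies a distribution with $F_{a+j}\ge\tau_j(z^*)$ for all $j$. Otherwise $\tau_j(z^*)=v$, and any distribution meets the target by monotonicity. ∎

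**Proof of Theorem 2.** For all upper bounds, a state is an item, and $f_x(L)=1$ if $x$ appears in $L$ and $0$ otherwise.

*Part (a).* The lower bound is Theorem 1 with $\theta=1$. For the upper bound, let $x$ be uniform on $K$ items, so that $\mathrm{OPT}_K=1$. For $p\in[0,1]$ and integer $n\ge1$,
$$0\le e^{-np}-(1-p)^n\le n\,e^{-(n-1)p}\,p^2/2\le p/2 .$$
Suppose the distribution $p_h$ serves $n_h$ positions, and put $\mu_s=\sum_h n_hp_h(s)$. Item $s$ is missed with probability
$$\prod_h(1-p_h(s))^{n_h}\ge e^{-\mu_s}-\tfrac12\sum_h p_h(s).$$
The numbers $\mu_s$ average to $1$. Averaging over $s$ and using Jensen's inequality gives $1-F_K\ge1/e-r/(2K)$.

*Upper bounds in (b) and (c).* Take integers $B>C\ge2$ and let $M=\lfloor\log_BK\rfloor+1\ge\ln K/\ln B$. For $j=0,\dots,M-1$, create a group $\mathcal S_j$ of $B^j$ items. Each of them has probability $cC^{-j}$, where $c$ is a normalizing constant. Then $\mathrm{OPT}_{B^j}\ge c(B/C)^j$.

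Let $p_1,\dots,p_r$ be the marginals of the entries and put $q_j=\sum_hp_h(\mathcal S_j)$, so that $\sum_jq_j=r$. We bound the contribution of each group $i<j$ by its total probability. For each group $i\ge j$, the expected number of its items among the first $B^j$ entries is at most $B^jq_i$. Thus
$$F_{B^j}\le\sum_{i<j}c(B/C)^i+B^j\sum_{i\ge j}q_i\,cC^{-i},$$
and so
$$\frac{F_{B^j}}{\mathrm{OPT}_{B^j}}\le\frac{C}{B-C}+\sum_{i\ge j}q_iC^{j-i}.$$
Independence was not used. Averaging over $j$ shows that at some length the ratio is at most
$$\frac{C}{B-C}+\frac{C}{C-1}\cdot\frac rM\ \le\ \frac{C}{B-C}+\frac{C}{C-1}\cdot\frac{\ln B}{\Lambda}.$$
For (b), take $C=3$ and $B=24$, which gives at most $1/7+0.15\ln24<0.62$. For (c), take $C=\lceil\ln\Lambda\rceil$ and $B=C(\lceil\Lambda\rceil+1)$.

*Lower bound in (c).* Let $B=\lceil\Lambda/\ln^2\Lambda\rceil$, and call $\lfloor\log_Bk\rfloor$ the scale of $k$. There are $M=\lfloor\log_BK\rfloor+1$ scales. Among the lengths $k\le K$ of scale $j$, let $k_j$ maximize $\mathrm{OPT}_k/k$.

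Split the scales into at most $r$ runs of at most $h=\lceil M/r\rceil$ consecutive scales. The distribution of a run is the uniform mixture of $U(O_{k_j})$ over the scales $j$ in the run and the next scale, if there is one. Each position uses the run that contains its scale.

Fix a length $k$ of scale $j$. There are at least $k(1-1/B)$ positions $i$ in $(k/B,k]$. Each has scale $j-1$ or $j$, so it gives weight at least $1/(h+1)$ to $U(O_{k_j})$. By Lemma 1, at each such position
$$F_i-F_{i-1}\ge\frac{\mathrm{OPT}_{k_j}-F_{i-1}}{(h+1)k_j}.$$
Hence $F_k\ge(1-e^{-y})\mathrm{OPT}_{k_j}$, where
$$y=\frac{k(1-1/B)}{(h+1)k_j}\le\frac{B}{h+1}.$$
Now $h+1=\Lambda/\ln B+O(1)=(1+o(1))\Lambda/\ln\Lambda$, so $y=o(1)$ uniformly in $k$. By the choice of $k_j$,
$$F_k\ge(1-o(1))\,\frac{k}{h+1}\cdot\frac{\mathrm{OPT}_{k_j}}{k_j}\ge(1-o(1))\,\frac{\ln\Lambda}{\Lambda}\,\mathrm{OPT}_k .\qquad∎$$

**Proof of Theorem 3.** Consider a call to Train with $0\le u\le\min\{v,F_a\}$. Say that the call is *correct* if both of the following hold:

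- (i) Any block it returns has $F_{a+j}\ge u+\sigma g_j(\gamma)-\eta$ for all $j\le\ell$.
- (ii) It does not fail if $z$ is feasible.

*Step 1: each call is correct with probability at least $1-3\delta'$.* Let $\mathbb E_t$ denote expectation given everything before round $t$. This history determines $p_t$, $\lambda_t$ and $w_{ti}$.

For (i), the mixture block satisfies
$$F_{a+j}-u-\sigma g_j(\gamma)=\frac1T\sum_t\mathbb E_t\,d_t(j).$$
By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta'$ this is at least $\frac1T\sum_td_t(j)-\sqrt{\ln(\ell/\delta')/(2T)}$ for every $j$. If the final test is passed, that quantity is at least $-\eta$.

For (ii), let $k$ be a witness. Lemma 2 gives $u+\sigma g_\ell(\gamma)\le1$, so the initial test is passed and $d_t(j)\in[-1,1]$. Define
$$X_t=\sum_{i=1}^\ell w_{ti}\Big[(1-\gamma_k)\big(f_{x_t}(O_k(x_t))-f_{x_t}(L_{t,a+i-1})\big)-b_{ti}\Big].$$
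The maximum in the definition of $R$ is at least the average over the policies in $O_k$. So Lemma 1 gives $\sum_tX_t\le R$. Since $\sum_iw_{ti}\le1/(1-\gamma)\le1/(1-\gamma_k)$ and $\sum_ib_{ti}\le1$, we have $X_t\in[-2,1]$.

Fix $t$ and put $y_i=\mathbb E_tf_{x_t}(L_{t,a+i})-u\ge0$. Then $\mathbb E_tb_{ti}=y_i-y_{i-1}$, and (1) gives
$$\begin{aligned}
\mathbb E_tX_t&\ge\sum_j\lambda_t(j)\sum_{i\le j}\gamma^{j-i}(\sigma+\gamma y_{i-1}-y_i)\\
&=\sum_j\lambda_t(j)\big(\sigma g_j(\gamma)+\gamma^jy_0-y_j\big)\ \ge\ -\mathbb E_t\langle\lambda_t,d_t\rangle .
\end{aligned}$$
So $X_t+\langle\lambda_t,d_t\rangle$ lies in $[-3,2]$ and has nonnegative conditional mean. By Azuma–Hoeffding and the assumption on $R$, with probability at least $1-2\delta'$,
$$\sum_t\langle\lambda_t,d_t\rangle\ge-\bar R-5\sqrt{T\ln(1/\delta')/2}.$$
The standard exponential weights bound for $\ell$ experts with losses in $[-1,1]$ gives
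$$\min_j\sum_td_t(j)\ge\sum_t\langle\lambda_t,d_t\rangle-2\sqrt{T\ln\ell}.$$
By the condition on $T$, the right side is at least $-T\eta/2$. Thus the final test is passed.

*Step 2: correct calls give the guarantee.* We show that at the start of every block
$$F_a\ge v-\kappa,\qquad G_k(a)\le v\quad\text{whenever }\theta k\ge a. \tag{4}$$
This holds initially. It implies $0\le u\le\min\{v,F_a\}$, as Step 1 requires. It also implies $v\le2$, since $\kappa\le2r_\theta\eta=\epsilon$.

Throughout the bisection $z^+$ is infeasible, by (ii) and because $1$ is infeasible. The adopted block satisfies $F_{a+j}\ge\tau_j(z^-)-\kappa-\eta$. This follows from (i), or from monotonicity when $z^-=0$.

At the end, $z^+-z^-\le\eta/K^2$. For $a\ge1$, since $g_a$ is nondecreasing and at least $1$,
$$\tau_j(z^+)-\tau_j(z^-)\le v\big(g_{a+j}(z^+)-g_{a+j}(z^-)\big)\le2\cdot\frac{K^2}{2}(z^+-z^-)\le\eta .$$
For $a=0$ the same bound is immediate. Hence $F_{a+j}\ge\tau_j(z^+)-\kappa-2\eta$. By Lemma 3, $\tau_j(z^+)\ge G_k(a+j)$ whenever $\theta k\ge a+j$. This proves the guarantee inside the block, and the case $j=\ell$ restores (4).

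There are at most $n$ calls, so all are correct with probability at least $1-3n\delta'=1-\delta$. ∎

**Proof of Corollary 1.** If $m>\theta k$, then $F_m\ge F_{\theta k}\ge(1-e^{-\theta})\mathrm{OPT}_k-\epsilon\ge\mathrm{OPT}_k-2\epsilon$. ∎

**Proof of Corollary 2.** It suffices to exhibit learners with suitable $\bar R$ and substitute into Theorem 3. Let $Y=\sum_{t,i}w_{ti}b_{ti}\le T$ be the learner's reward and $\Gamma=\max_\pi\sum_tr_t(\pi)$, so that $R=\Gamma-Y$. Conditional means below are taken just before the draw at position $a+i$, with $x_t$ given. All weights start at $1$.

*(a)* Let $N=|\tilde\Pi|$ and $0<\nu\le1$. Multiply the weight of $\pi$ by $e^{\nu r_t(\pi)/K}$ in each round, and let $p_t$ be proportional to the weights. Put $\bar Y=\sum_t\mathbb E_{\pi\sim p_t}r_t(\pi)$. Since $r_t(\pi)\in[0,K]$, comparing the largest weight with the total weight gives
$$\nu\Gamma\le K\ln N+(e^\nu-1)\bar Y.$$
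Now $\bar Y$ is the sum of the conditional means of the variables $w_{ti}b_{ti}\in[0,1]$. So $\exp\big((1-e^{-\nu})\bar Y-\nu Y\big)$ has expectation at most $1$. With probability at least $1-\delta'$ we therefore have $(1-e^{-\nu})\bar Y\le\nu Y+\ln(1/\delta')$, and then
$$R\le(e^\nu-1)Y+\frac{K\ln N+e^\nu\ln(1/\delta')}{\nu}\le2\nu T+\frac{3K\ln(N/\delta')}{\nu}.$$
For $T\ge K\ln(N/\delta')$, choosing $\nu=\sqrt{K\ln(N/\delta')/T}$ gives $\bar R=5\sqrt{KT\ln(N/\delta')}$.

*(b)* Let $\tilde\Pi$ consist of $\Pi$ and the constant policies $\pi_s$, and let $N=|\Pi|+|\mathcal S|$. Take $\xi=2\nu|\mathcal S|\le1/4$. Let $q_t$ be proportional to weights $W_t$. The distribution $p_t$ draws from $q_t$ with probability $1-\xi$, and otherwise draws a uniformly random constant policy. Write $P_t(s)\ge\xi/|\mathcal S|$ for the resulting probability of item $s$ in state $x_t$, and $s_{ti}$ for the item placed at position $a+i$. Define
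$$\hat r_{ti}(\pi)=\frac{w_{ti}b_{ti}\,\mathbf 1\{s_{ti}=\pi(x_t)\}}{P_t(\pi(x_t))},\qquad
\hat r_t=\sum_i\hat r_{ti},\qquad
W_{t+1}(\pi)=\frac{W_t(\pi)}{\prod_i(1-\nu\hat r_{ti}(\pi))}.$$
This uses only the prefix rewards, and $\nu\hat r_t(\pi)\le1/2$. Let $A=\nu^{-1}\max_\pi\ln W_{T+1}(\pi)$. Then $\sum_t\hat r_t(\pi)\le A$ for every $\pi$.

The conditional mean of $\hat r_{ti}(\pi)$ is the $i$-th term of $r_t(\pi)$. Hence $\exp(\nu\sum_tr_t(\pi))/W_{T+1}(\pi)$ has expectation at most $1$. By Markov's inequality and a union bound, $\Gamma\le A+\ln(N/\delta')/\nu$ with probability at least $1-\delta'$.

In round $t$ each weight grows by a factor of at most $(1-\nu\hat r_t)^{-1}\le1+\nu\hat r_t+2\nu^2\hat r_t^2$. Under $q_t$, item $s$ has probability at most $P_t(s)/(1-\xi)$. Also $P_t(s)\hat r_t(\pi_s)\le1$. Therefore
$$\mathbb E_{q_t}\hat r_t\le\frac{\sum_iw_{ti}b_{ti}}{1-\xi},\qquad
\mathbb E_{q_t}\hat r_t^2\le\frac{\sum_s\hat r_t(\pi_s)}{1-\xi}.$$
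Comparing the largest weight with the total gives $A\le(\ln N)/\nu+(Y+\xi A)/(1-\xi)$. Thus $A\le(1+4\xi)Y+2(\ln N)/\nu$, and
$$R\le8\nu|\mathcal S|T+\frac{3\ln(N/\delta')}{\nu}.$$
For $T\ge64|\mathcal S|\ln(N/\delta')$, choosing $\nu=\sqrt{\ln(N/\delta')/(|\mathcal S|T)}$ gives $\bar R=11\sqrt{|\mathcal S|T\ln(N/\delta')}$. ∎

**Proof of Theorem 4.** Step 2 of the proof of Theorem 3 uses only properties (i) and (ii). We give another implementation of Train that has both and returns a single distribution.

Let $\mu$ be a nonnegative vector on $\Pi$ of total mass at most $1$. A draw from $\mu$ yields $\pi$ with probability $\mu(\pi)$, and yields nothing with the remaining probability. Let $H_j(\mu)$ be the expected reward of the frozen blocks followed by $j$ independent draws from $\mu$. Let $B_j(\mu,q)$ be the expected benefit of one further draw from a distribution $q$. It is linear in $q$.

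If $\mu$ has mass at most $1-1/J$, then
$$H_j(\mu+q/J)\ge H_j(\mu)+\frac jJ\Big(B_j(\mu,q)-\frac jJ\Big). \tag{5}$$
To see this, switch the draws from $\mu$ to $\mu+q/J$ one at a time. Order is irrelevant for a set reward. So each switch gains $1/J$ times the expected benefit of $q$ given the frozen blocks and the other $j-1$ draws. Those draws can be coupled to draws from $\mu$ so that they differ with probability at most $j/J$. The benefit is therefore at least $B_{j-1}(\mu,q)-j/J$, and $B_{j-1}\ge B_j$ by submodularity.

Set $J=\lceil2K^2/\eta\rceil$ and $\xi=\eta/(8K)$. For each $k\le K$ with $\gamma_k\ge\gamma$, put $V=u+\sigma/(1-\gamma_k)$, start from $\mu=0$, and repeat the following $J$ times.

1. Estimate every $H_j(\mu)$ and $B_j(\mu,\pi)$ to within $\xi$ by sampling.
2. By linear programming, find a distribution $q$ with $\hat B_j(\mu,q)\ge(V-\hat H_j(\mu))/k-2\xi$ for all $j\le\ell$. If there is none, abandon this $k$.
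3. Add $q/J$ to $\mu$.

Return the final $\mu$, which is a distribution, from any run that finishes. Fail if no run finishes. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta'$. Assume that they are.

If $k$ is a witness, then $V\le\mathrm{OPT}_k$. By Lemma 1, $q=U(O_k)$ satisfies every linear program in that run. This proves (ii).

In a run that finishes, every chosen $q$ has $B_j(\mu,q)\ge(V-H_j(\mu))/k-4\xi$. By (5),
$$V-H_j(\mu+q/J)\le\Big(1-\frac{j}{Jk}\Big)\big(V-H_j(\mu)\big)+\frac jJ\Big(4\xi+\frac jJ\Big).$$
Initially $V-H_j(0)\le V-u$, and $V-u\ge0$. After $J$ steps,
$$V-H_j(\mu)\le\gamma_k^{\,j}(V-u)+K(4\xi+K/J)\le\gamma_k^{\,j}(V-u)+\eta .$$
That is, $H_j(\mu)\ge u+\sigma g_j(\gamma_k)-\eta\ge u+\sigma g_j(\gamma)-\eta$, which is (i). ∎

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

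Bernstein, A., Disser, Y., Groß, M., and Himburg, S. General bounds for incremental maximization. *Mathematical Programming*, 2022.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., and Lutz, A. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

Dey, D., Liu, T. Y., Hebert, M., and Bagnell, J. A. Contextual sequence prediction with application to control library optimization. In *RSS*, 2012.

Freund, Y. and Schapire, R. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

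Niazadeh, R., Golrezaei, N., Wang, J., Susan, F., and Badanidiyuru, A. Online learning via offline greedy algorithms: Applications in market design and optimization. *Management Science*, 2023.

Nikolaou, I. and Terzi, E. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. Sum-max submodular bandits. In *AISTATS*, 2024.

Radlinski, F., Kleinberg, R., and Joachims, T. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. In *ICML*, 2013. arXiv:1305.2532.

Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.
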